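# The Cost of Preprocessing for On-Device k-Center in General Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the on-device public-private model of Epasto, Esfandiari and Mirrokni, a central machine summarizes public data of size $M$ so that each user can cluster, on her own device, the items liked within $d$ hops of her. The known preprocessing is near-linear for sampling and heavy hitters, but can be quadratic for clustering. We determine how far it can be reduced for $k$-center, counting distance evaluations in a black-box metric of polynomial aspect ratio. Any item may serve as a center, and a device's work is polynomial in $k$, $\log M$ and the size of its private data.

For fixed $k$ and $d$, the approximation threshold for near-linear preprocessing is exactly $\alpha^*=\min\{2d+2,4k-2\}$. For ratios $4<\alpha<\alpha^*$, the optimal number of evaluations is $M^{1+\Theta(1/\alpha^2)}$. The lower bound is unconditional and holds for randomized algorithms with messages of any length. The upper bound is deterministic and uses messages of $\tilde O(k)$ items. For polylogarithmic $k$ and $d$, the best ratio with a near-linear number of evaluations is $\Theta(\min\{k,d,\sqrt{\log M/\log\log M}\})$. For running time below the threshold a gap remains: our upper bound is $M^{1+O(1/\alpha)}$.

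## 1 INTRODUCTION

A user of a map service wants $k$ places that represent everywhere her friends, and their friends, have been. She does not want to hand her contact list to the service. Epasto, Esfandiari and Mirrokni [9] introduced the *on-device public-private model* for such tasks. A central machine reads only public data and sends each device a short message. A device collects the messages of its private contacts and finishes the computation itself.

The central machine must therefore summarize the $d$-hop neighborhood of every node. For sampling and heavy hitters, [9] does this in near-linear time by merging sketches along the edges for $d$ rounds. For clustering, their Theorem 8 explores and clusters each neighborhood separately, which can take quadratic time. For $k$-center, the objective used in their experiments, that procedure gives ratio 4, by the usual two-level argument [14]. It is natural to ask what can be achieved with less preprocessing.

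We answer this question for arbitrary metrics accessed through distance evaluations. We assume polynomial aspect ratio and devices with the limited resources of [9]. Let $M$ be the size of the public data.

* **An exact threshold.** For fixed $k$ and $d$, near-linear preprocessing achieves every ratio above $\min\{2d+2,4k-2\}$ and none below it. For two-hop neighborhoods and $k\ge2$ the threshold is 6, so ratio 4 requires superlinear preprocessing.
* **A quadratic law below the threshold.** For a ratio $\alpha>4$ below the threshold, the optimal number of evaluations is between $\Omega(M^{1+1/(\alpha+2)^2})$ and $\tilde O(M^{1+64/\alpha^2})$.
* **The best near-linear guarantee.** For polylogarithmic $k$ and $d$, the best ratio with a near-linear number of evaluations is $\Theta(\min\{k,d,\sqrt{\log M/\log\log M}\})$.

The lower bound places no restriction on how the central machine works. In particular, the machine need not merge sketches. It could cluster any single neighborhood within a factor 2 using $O(kM)$ evaluations, so the difficulty comes from serving many overlapping neighborhoods.

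The exponent $1/\alpha^2$ differs from the $1/\alpha$ familiar from spanners and deterministic metric clustering [2, 4, 5]. In our algorithm it comes from two stages whose errors add while their savings multiply. In the lower bound it comes from the girth needed to control chains of $\Theta(\alpha)$ paths of $\Theta(\alpha)$ edges each.

Below the threshold, the matching bounds concern evaluations only. The algorithm that attains them runs in polynomial time, and our fastest algorithm takes time $\tilde O(M^{1+8/\alpha})$.

Section 2 describes the model. Section 3 gives the algorithms and then the hardness results. Section 4 discusses earlier work, and Section 5 concludes.

## 2 MODEL OF COMPUTATION

**Public and private data.** There is an undirected public graph $G=(V,E)$ with $n$ nodes and $m$ edges, and a catalog $\mathcal S$ of items. A node $u$ has public items $S_u^P\subseteq\mathcal S$, private items $S_u^V\subseteq\mathcal S$ and private contacts $V_u\subseteq V$. We set $M=n+m+\sum_v|S_v^P|$.

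Let $P_v^j$ be the set of public items of the nodes within $j$ hops of $v$ in $G$. For a radius $d\ge1$, the items *visible* to $u$ are
$$W_u=S_u^V\cup P_u^d\cup\bigcup_{v\in V_u}P_v^{d-1}.$$
This is the set written $S_u^d(G\cup G_u)$ in [9].

**The protocol.** The central machine reads $G$ and the public items, and sends a message $\sigma_v$ to each node $v$. The device of $u$ computes its answer from its own data, $\sigma_u$, and the messages $\sigma_v$ for $v\in V_u$. Our algorithms follow this protocol, so they inherit the privacy guarantees of [9].

**The problem.** The catalog carries a metric $\operatorname{dist}$. The device of $u$ outputs a set $C\subseteq\mathcal S$ of at most $k$ centers, whose cost is $\max_{x\in W_u}\operatorname{dist}(x,C)$. Let $\mathrm{OPT}_u$ be the least possible cost. An algorithm has *ratio* $\alpha$ if, for each instance and each $u$, its cost is at most $\alpha\,\mathrm{OPT}_u$ with probability at least $2/3$. Section 3.6 treats the variant in which centers must be visible items.

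**Access to the metric.** The machine and the devices learn about the metric only through *evaluations*. An evaluation takes two item names and returns their distance. We count evaluations in the worst case and charge unit time for each.

As in Theorem 8 of [9], a device should do little work. We call the devices *light* if each $u$ makes a number of evaluations polynomial in $k$, $\log M$, $|V_u|$ and $|S_u^V|$.

Throughout, $k,d\le M$, and nonzero distances lie in $[1,\Lambda]$ for a known $\Lambda\le M^{O(1)}$. The parameter $\epsilon\in(0,1]$ is a constant, and $\tilde O(\cdot)$ hides powers of $\log M$.

## 3 RESULTS FOR ON-DEVICE k-CENTER

### 3.1 Summary of the results

**Theorem 1.** *Fix $k,d\ge1$ and $\alpha\ge1$, and let $\alpha^*=\min\{2d+2,4k-2\}$. The following hold for algorithms with light devices.*

1. *If $\alpha>\alpha^*$, ratio $\alpha$ is achievable with preprocessing time $\tilde O(M)$.*
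2. *If $\alpha<\alpha^*$, ratio $\alpha$ requires $\Omega(M^{1+1/(\alpha+2)^2})$ evaluations by the central machine.*
3. *If $\alpha>4$, ratio $\alpha$ is achievable with polynomial-time preprocessing that makes $\tilde O(M^{1+64/\alpha^2})$ evaluations. It is also achievable with preprocessing time $\tilde O(M^{1+8/\alpha})$.*

**Theorem 2.** *Let $k,d\le\log^{O(1)}M$. The best ratio achievable with light devices and $\tilde O(M)$ evaluations by the central machine is*
$$\Theta\left(\min\left\{k,\ d,\ \sqrt{\frac{\log M}{\log\log M}}\right\}\right).$$
*The constant in the lower bound depends on the powers of $\log M$ allowed.*

All the algorithms are deterministic and send messages of $\tilde O(k)$ items. The lower bounds allow randomization and messages of any length.

### 3.2 General algorithmic approach

We use the threshold method of Hochbaum and Shmoys [12]. The *scales* are $0$ and the numbers $(1+\epsilon)^i$ for $0\le i\le\lceil\log_{1+\epsilon}\Lambda\rceil$. There are $O(\log M)$ of them.

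A set is *$r$-spread* if it contains $k+1$ points at pairwise distance greater than $2r$. If $W_u$ is $r$-spread, then $\mathrm{OPT}_u>r$, since two of these points share an optimal center.

The procedure $\mathrm{Net}_r$ scans a list of points. A point within $2r$ of a current center joins the cluster of one such center. Any other point becomes a new center. The procedure *fails* if it creates $k+1$ centers, in which case its input is $r$-spread. It makes at most $k$ evaluations per point, and its clusters have diameter at most $4r$.

A *$\beta$-summary* of a set $P$ at scale $r$ is one of the following:

* a set of at most $k$ points of $P$ such that every point of $P$ is within $\beta r$ of one of them;
* the symbol $\bot$, which is allowed only if $P$ is $r$-spread.

> **Algorithm 1: The protocol.**
>
> *Central machine.* For every node $v$ and scale $r$, compute summaries $I_v^{d-1}$ and $I_v^d$ of $P_v^{d-1}$ and $P_v^d$. Send them all to $v$.
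>
> *Device of $u$.* Go through the scales $r$ in increasing order.
> 1. Skip $r$ if $I_u^d=\bot$, or if $I_v^{d-1}=\bot$ for some $v\in V_u$.
> 2. Run $\mathrm{Net}_r$ on $I_u^d$, followed by the sets $I_v^{d-1}$ for $v\in V_u$, followed by $S_u^V$.
> 3. If it does not fail, output its centers and stop.

Messages have $\tilde O(k)$ items. The device takes time $\tilde O(k^2(1+|V_u|)+k|S_u^V|)$, so it is light.

**Lemma 3.** *Let $r^*$ be the least scale with $r^*\ge\mathrm{OPT}_u$. The device of $u$ stops at a scale $r\le r^*\le(1+\epsilon)\mathrm{OPT}_u$. If all summaries are $\beta$-summaries, Algorithm 1 has ratio $(1+\epsilon)(\beta+2)$.*

*Proof.* Since $\mathrm{OPT}_u\in\{0\}\cup[1,\Lambda]$, we have $r^*\le(1+\epsilon)\mathrm{OPT}_u$. No subset of $W_u$ is $r^*$-spread, so the device neither skips nor fails at $r^*$. At the scale $r$ where it stops, every point of $W_u$ is within $\beta r$ of a scanned point. Every scanned point is within $2r$ of a center. □

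### 3.3 Merging round by round

As a warm-up, we follow the pattern that [9] uses for sampling. At each scale $r$, let $I_v^0=\mathrm{Net}_r(S_v^P)$. For $j\ge1$, obtain $I_v^j$ by running $\mathrm{Net}_r$ on the union of the sets $I_{v'}^{j-1}$, where $v'$ ranges over $v$ and its public neighbors. The result is $\bot$ if the procedure fails or one of its inputs is $\bot$.

The analysis combines two known arguments, one giving a loss of 2 per round [15] and one giving a bound linear in $k$ [4]. We include it because Section 3.5 matches its constants.

**Lemma 4.** *This preprocessing takes time $\tilde O(k^2dM)$ and gives ratio $(1+\epsilon)\min\{2d+2,4k-2\}$.*

*Proof.* At each scale, round 0 scans at most $M$ points and each later round scans at most $k(2m+n)$. This gives the time bound.

By induction, $I_v^j$ is a $(2j+2)$-summary of $P_v^j$. Let $r\le r^*$ be as in Lemma 3. The points of $I_u^d$ are pairwise more than $2r$ apart and the device scans them first, so they all become centers. Hence $P_u^d$ is covered within $(2d+2)r$. Each $P_v^{d-1}$ is covered within $2dr+2r$, and $S_u^V$ within $2r$. The cost is thus at most $(2d+2)r^*$.

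For the second bound, let $x\in W_u$. Following the successive cluster assignments leads from $x$ to an output center through points of $W_u$, in steps of length at most $2r^*$. Among all sequences with these properties, take one with the fewest steps, say $x=x_0,\dots,x_t$. By minimality, $x_0,x_2,x_4,\dots$ are pairwise more than $2r^*$ apart. Since $W_u$ is not $r^*$-spread, $t\le2k-1$. So the cost is at most $(4k-2)r^*$. □

### 3.4 Sharing evaluations between neighborhoods

We now obtain ratios that are independent of $k$ and $d$. Fix integers $a\ge0$ and $b\ge1$, a real $s\ge1$, and a scale $r$.

The algorithm has two stages. The first makes $a$ passes, each of which shrinks a global pool of items by a factor $s$. It represents each neighborhood by a subset of the final pool and a short list of exceptions. The second stage clusters these subsets. It records close pairs in one graph, shared by all neighborhoods, and avoids evaluations when a short path in that graph already gives a good enough bound.

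We use two standard facts.

* **(H)** Given $t\ge1$ subsets of a set $A$, each of size at least $B$, the greedy algorithm finds a set of size at most $(|A|/B)(1+\ln t)$ that meets all of them. It runs in time near-linear in their total size. The size bound holds because each greedy choice meets at least a $B/|A|$ fraction of the remaining sets.
* **(G)** A graph on $t$ vertices with no cycle of length at most $2b$ has at most $t^{1+1/b}+t$ edges. Otherwise it would have a subgraph of minimum degree greater than $t^{1/b}+1$, in which a search of depth $b$ reaches more than $t$ vertices.

A *state* is a pair $w=(v,j)$ with $0\le j\le d$, and we write $P_w=P_v^j$. For $j\ge1$, its *children* are the states $(v',j-1)$ where $v'$ is $v$ or a public neighbor of $v$. Thus $P_w$ is the union of the sets of its children. Each state counts as its own ancestor and descendant.

Pass $i$ starts with a pool $A_i$ and *seeds* $Y_i(w)\subseteq A_i\cap P_w$. Let $U_i(w)$ be the union of $Y_i(w')$ over all descendants $w'$ of $w$. Initially, $A_0$ consists of all public items, $Y_0(v,0)=S_v^P$, and all other seed sets are empty. So $U_0(w)=P_w$. Set
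$$B=\big\lceil s\,\big(1+\ln(k(d+1)n)\big)\big\rceil.$$

> **Algorithm 2: Preprocessing at scale $r$.** All states start *live*.
>
> *Stage 1.* For $i=0,\dots,a-1$:
> 1. For each live state $w=(v,j)$, in increasing order of $j$:
>    * Let $X_i(w)$ be the union of $Y_i(w)$ and the sets $L_i(w')$ of the children $w'$ of $w$, without repetitions.
>    * Run $\mathrm{Net}_r$ on $X_i(w)$. If it fails, all ancestors of $w$ become *dead*.
>    * Otherwise, call a cluster *heavy* if it has at least $B$ items. Let $L_i(w)$ be the union of the other clusters.
> 2. Using (H), choose $A_{i+1}\subseteq A_i$ that meets every heavy cluster of this pass.
> 3. For each live $w$, let $Y_{i+1}(w)$ consist of one item of $A_{i+1}$ from each heavy cluster of $w$.
>
> *Stage 2.* Dead states get the summary $\bot$. Let $H$ be the graph on $A_a$ with no edges. For each live $w=(v,j)$ with $j\in\{d-1,d\}$, keeping $H$ from one state to the next:
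> 1. Set $C=\emptyset$. For each $x\in U_a(w)$:
>    * If $x$ is within $2b-1$ hops of $C$ in $H$, skip it.
>    * Otherwise, evaluate its distances to $C$. If some $c\in C$ is within $2r$, add one such edge $\{x,c\}$ to $H$. If none is, add $x$ to $C$.
> 2. Starting from the centers $C$, run $\mathrm{Net}_r$ on $L(w)=\bigcup_{i<a}L_i(w)$.
> 3. The summary of $w$ is $C$. If $|C|$ ever reaches $k+1$, stop processing $w$ and use $\bot$ instead.

**Lemma 5.** *After Stage 1, $|A_a|\le M/s^a$. For every live state $w$, we have $|L(w)|\le akB$, and every point of $P_w$ is within $4ar$ of the set $U_a(w)\cup L(w)\subseteq P_w$.*

*Proof.* All descendants of a live state are live, so every set used is defined. By induction, $X_i(w)\subseteq A_i\cap P_w$. A pass produces at most $k(d+1)n$ heavy clusters, so (H) gives $|A_{i+1}|\le|A_i|/s$. Each $L_i(w)$ is a union of at most $k$ clusters of fewer than $B$ items.

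We claim that every $x\in U_i(w)$ lies in $L_i(w)$ or within $4r$ of $U_{i+1}(w)$. We use induction on $j$, where $w=(v,j)$.

If $x\in X_i(w)$, then either $x\in L_i(w)$ or $x$ is in a heavy cluster. A heavy cluster has diameter at most $4r$ and contains a point of $Y_{i+1}(w)$.

If $x\notin X_i(w)$, then $x\in U_i(w')\setminus L_i(w')$ for some child $w'$. By induction, $x$ is within $4r$ of $U_{i+1}(w')\subseteq U_{i+1}(w)$.

This proves the claim. Applying it at most $a$ times, starting from $U_0(w)=P_w$, proves the lemma. □

**Lemma 6.** *Algorithm 2 computes $(4a+4b-2)$-summaries. The number of evaluations it makes is*
$$O\big((a+1)k^2dMB+k|A_a|^{1+1/b}\big).$$

*Proof.* A state $w$ gets $\bot$ only after $k+1$ points of $P_w$ are found to be pairwise more than $2r$ apart. Suppose it gets a set $C$. Each edge of $H$ joins items at distance at most $2r$, so every point of $U_a(w)$, skipped or not, is within $(2b-1)\cdot2r$ of $C$. Every point of $L(w)$ is within $2r$ of $C$. Lemma 5 now gives the first claim.

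There are at most $d(2m+n)$ parent-child pairs. So a pass of Stage 1 scans $O(kdMB)$ points, with at most $k$ evaluations each. Scanning the sets $L(w)$ in Stage 2 costs at most $2n\cdot akB\cdot k$ evaluations.

It remains to count the evaluations in step 1 of Stage 2. A point that is not skipped costs at most $k$ evaluations, and it adds a center or an edge. At most $2n(k+1)$ centers are added in total. A new edge joins vertices that are at least $2b$ hops apart, so $H$ never has a cycle of length at most $2b$. By (G), at most $2|A_a|^{1+1/b}$ edges are added. □

**Theorem 7.** *Let $a\ge0$ and $b\ge1$ be integers. There are deterministic on-device algorithms, with light devices and messages of $\tilde O(k)$ items, that achieve:*

1. *ratio $4(1+\epsilon)(a+b)$, with polynomial-time preprocessing that makes $\tilde O\big((a+1)k^2d\,M^{1+1/(ab+a+b)}\big)$ evaluations;*
2. *ratio $4(1+\epsilon)(a+1)$, with preprocessing time $\tilde O\big((a+1)k^2d\,M^{1+1/(a+1)}\big)$.*

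*Proof.* For the first part, run Algorithm 2 at every scale with $s=M^{1/(ab+a+b)}$. Then $|A_a|\le s^{(a+1)b}$, and so
$$|A_a|^{1+1/b}\le s^{(a+1)(b+1)}=Ms.$$
Since $B=\tilde O(s)$, Lemmas 3 and 6 give the ratio and the number of evaluations. The sets $U_a(w)$ and the hop distances in $H$ are found by graph searches, in polynomial time and without evaluations.

For the second part, take $s=M^{1/(a+1)}$, so that $|A_a|\le s$. Each pass of Stage 1 takes time $\tilde O(k^2dMs)$. All sets $U_a(w)$ can be computed from those of the children in total time $\tilde O(dMs)$. In place of Stage 2, run $\mathrm{Net}_r$ on $U_a(w)\cup L(w)$. This stays within the time bound, and by Lemma 5 it gives $(4a+2)$-summaries. Lemma 3 gives the ratio. □

### 3.5 Hardness results

The hard instances have no private data, and the messages may be arbitrarily long. The bound therefore also holds in the centralized public-private model [6], with its query algorithm in the role of the device.

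**Theorem 8.** *Let $k,d,\ell,q,M$ be positive integers with*
$$\ell\le\min\{d+1,\,2k-1\},\qquad q\ge24\max\{k,d\},\qquad M\ge q^{4\ell^2}.$$
*Consider a randomized algorithm with ratio $\alpha<2\ell$ on the instances of size $M$ that have no private data and have distances in $\{0,1,\dots,2\ell\}$. In the worst case, either the central machine makes more than $Mq/(96\ell^3)$ evaluations, or some device makes more than $q^2/(16\ell^3)$.*

We start from a metric in which every relevant neighborhood has diameter 2. We then stretch one random neighborhood along a hidden path. The stretched neighborhood can be covered by $k$ balls of radius 1, but the item at the end of the path moves far from almost all the others. An evaluation among ordinary items can notice the change only through two consecutive edges of the path. A graph of degree about $q$ has about $q$ times more such pairs than edges, and this is the source of the extra factor $q$.

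**The public data.** Erdős and Sachs [10] proved that for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(\Delta-1)^t$ vertices. Take $\Delta=q+1$ and $g=4\ell^2$. The graph has $N_0\le8q^{g-2}$ vertices, so $3N_0q\le q^g\le M$.

Let $F$ consist of as many disjoint copies of this graph as possible, subject to its number of vertices $N$ satisfying $3Nq\le M$. Then
$$Nq>M/6\qquad\text{and}\qquad N>q>\ell.$$
The public data is built as follows.

* Each vertex of $F$ has $q$ items of its own. We call these items *ordinary*.
* One additional isolated node has a set $Z$ of $Nq$ further items. The catalog consists of $Z$ and the ordinary items.
* At each vertex $v$ of $F$ we attach a path of $d-\ell+1$ edges, whose new nodes have no items. Let $u_v$ be its far end, with $u_v=v$ if $\ell=d+1$.

The size is at most $N(2+2d+(q+1)/2+2q)\le3Nq\le M$. We pad it to exactly $M$ with isolated nodes.

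Let $F^+$ be $F$ with each ordinary item attached as a leaf to its owner. The items visible to $u_v$ are exactly the items within $\ell$ hops of $v$ in $F^+$.

**The base metric.** A *link* is a path of at most $2\ell$ edges in $F^+$ between two distinct items. A *chain* is a sequence of links, each starting where the previous one ends. Let $\Gamma_0$ be the graph on the catalog that joins the ends of every link by an edge of length 2.

Let $\operatorname{dist}_0$ be the shortest-path distance in $\Gamma_0$, truncated at $2\ell$. This is a metric. In it, each item of $Z$ is at distance $2\ell$ from every other item.

**The stretched metric.** Choose a uniform vertex $p_0$ of $F$. Extend it to a uniform non-backtracking walk $p_0,\dots,p_{\ell-1}$ in $F$, and let $p_\ell$ be a uniform item of $p_{\ell-1}$. Given the past, each step is uniform among at least $q$ choices. Each of $p_0,\dots,p_{\ell-1}$ is uniform on the vertices of $F$, because non-backtracking walks of a given length are equally likely and can be reversed.

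A link is *broken* if it contains a subpath $(p_{j-1},p_j,p_{j+1})$ with $1\le j\le\ell-1$, in either direction. Otherwise it is *intact*.

Let $T$ be the subgraph of $F^+$ induced by the vertices within $2\ell^2-\ell$ hops of $p_0$. It is a tree, because the girth exceeds $2(2\ell^2-\ell)+1$, and it depends only on $p_0$. For $y\in T$, let $\lambda(y)$ be the largest $j$ such that $p_j$ lies on the path from $p_0$ to $y$ in $T$.

The path between $y$ and $y'$ in $T$ uses exactly those edges of the hidden walk that lie between $p_{\lambda(y)}$ and $p_{\lambda(y')}$. Hence:

$$\text{a link contained in }T\text{ with ends }y,y'\text{ is intact}\iff|\lambda(y)-\lambda(y')|\le1.\tag{1}$$

Let $W$ be the set of items visible to $u_{p_0}$. Divide it into the groups
$$K_i=\{y\in W:\lfloor\lambda(y)/2\rfloor=i\},\qquad 0\le i\le\lfloor\ell/2\rfloor.$$
The number of groups is at most $\min\{k,\ell\}$. Independently of the walk, choose distinct uniformly random items $z_i\in Z$, one for each group.

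The graph $\Gamma_1$ joins the ends of every intact link by an edge of length 2. It also joins each $z_i$ to every item of $K_i$ by an edge of length 1. Let $\operatorname{dist}_1$ be its shortest-path distance, truncated at $2\ell$. Under this metric, the centers $z_i$ show that $\mathrm{OPT}_{u_{p_0}}\le1$.

We first check that the items $z_i$ create no shortcuts.

**Lemma 9.** *For ordinary items $x,y$, we have $\operatorname{dist}_1(x,y)=2\min\{\ell,t\}$, where $t$ is the least number of links in a chain of intact links from $x$ to $y$ ($t=\infty$ if there is none). Every chain of at most $\ell-1$ links that starts in $W$ is contained in $T$. If $y$ is ordinary and $\operatorname{dist}_1(z_i,y)<2\ell$, then $y\in T$.*

*Proof.* Two distinct items of $K_i$ are joined in $T$ by a path of at most $2\ell$ edges. By (1), this path is an intact link. So a passage through $z_i$ in $\Gamma_1$ can be replaced by a direct edge of the same length. This proves the first claim.

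The second claim holds because $\ell+2\ell(\ell-1)=2\ell^2-\ell$.

For the third, a path of length less than $2\ell$ from $z_i$ begins with an edge to some $x\in K_i\subseteq W$. Then $\operatorname{dist}_1(x,y)<2\ell$, and the first two claims give $y\in T$. □

Next, a center chosen in advance is unlikely to be near the hidden item.

**Lemma 10.** *For every vertex $v$ of $F$ and every fixed item $y$,*
$$\Pr[\operatorname{dist}_1(y,p_\ell)<2\ell\mid p_0=v]\le1/q.$$

*Proof.* If $y\in Z$, the event requires $y$ to be one of the $z_i$. This has probability at most $\ell/(Nq)\le1/q$.

If $y$ is ordinary, the event and Lemma 9 give a chain of at most $\ell-1$ intact links from $p_\ell$ to $y$ inside $T$. Since $\lambda(p_\ell)=\ell$, (1) implies $\lambda(y)\ge1$. So $p_1$ is the first vertex after $v$ on the path from $v$ to $y$ in $T$. That vertex is determined by $v$ and $y$, while $p_1$ is uniform among at least $q$ choices. □

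Finally, a fixed evaluation is unlikely to tell the two metrics apart.

**Lemma 11.** *Fix items $x\ne y$, and let $\mathcal E$ be the event $\operatorname{dist}_1(x,y)\ne\operatorname{dist}_0(x,y)$. Then*
$$\Pr[\mathcal E]\le\frac{4\ell^3}{Nq^2},\qquad\Pr[\mathcal E\mid p_0=v]\le\frac{4\ell^3}{q^2}\quad\text{for every }v.$$

*Proof.* Suppose first that both items are ordinary. By Lemma 9 their distance cannot decrease, so it is unchanged if $\operatorname{dist}_0(x,y)=2\ell$. Otherwise, fix a chain from $x$ to $y$ with the fewest links. It has at most $\ell-1$ links, and $\mathcal E$ requires one of them to be broken.

Counting both directions, these links contain fewer than $4\ell^2$ triples of consecutive vertices. Fix one such triple $(t_1,t_2,t_3)$ and an index $1\le j\le\ell-1$. Each step of the walk has at least $q$ equally likely choices, so
$$\Pr[(p_{j-1},p_j,p_{j+1})=(t_1,t_2,t_3)\mid p_0=v]\le\frac{\Pr[p_{j-1}=t_1\mid p_0=v]}{q^2}.$$
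The right side is at most $1/q^2$. Its average over $v$ is at most $1/(Nq^2)$, since $p_{j-1}$ is uniform. A union bound over the triples and the indices gives both inequalities.

Now suppose $x\in Z$. The event $\mathcal E$ requires $x$ to be one of the $z_i$. This has probability at most $\ell/(Nq)\le\ell/q^2$, independently of $p_0$, which gives the conditional bound. For the other bound, it suffices to show that $\mathcal E$ has probability at most $1/q$ given that $x$ is one of the $z_i$.

* If $y\in Z$, it must also be one of the $z_i$. This has probability at most $\ell/(Nq)\le1/q$.
* If $y$ is ordinary, Lemma 9 requires $y\in T$. So $p_0$ must be within $R=2\ell^2-\ell-1$ hops of the owner of $y$. The ball of radius $R+1$ around that owner in $F$ is a tree with $1+(q+1)(1+q+\dots+q^R)$ vertices. This is at least $q$ times the size of the ball of radius $R$. The latter therefore has at most $N/q$ vertices, and contains $p_0$ with probability at most $1/q$. □

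*Proof of Theorem 8.* Suppose the central machine always makes at most $Mq/(96\ell^3)\le Nq^2/(16\ell^3)$ evaluations, and every device makes at most $q^2/(16\ell^3)$.

Fix all random bits of the algorithm and run it on $\operatorname{dist}_0$. Let $Q$ be the set of pairs evaluated by the central machine. For each vertex $v$ of $F$, let $Q_v$ be the set of pairs evaluated by the device of $u_v$, and let $C_v$ be its output.

Now draw $\operatorname{dist}_1$, keeping the same public data. We bound the probabilities of three events.

* The metrics differ on a pair of $Q$ with probability at most $1/4$, by the first bound of Lemma 11.
* They differ on a pair of $Q_{p_0}$ with probability at most $1/4$, by the second bound.
* Some center in $C_{p_0}$ is at distance less than $2\ell$ from $p_\ell$ under $\operatorname{dist}_1$ with probability at most $k/q\le1/24$, by Lemma 10.

If none of these events occurs, the central machine and the device of $u_{p_0}$ behave on $\operatorname{dist}_1$ exactly as on $\operatorname{dist}_0$. The device then outputs $C_{p_0}$, of cost $2\ell$, while the optimum is at most 1.

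So for every choice of random bits, the algorithm succeeds for $u_{p_0}$ with probability at most $13/24<2/3$. By averaging, there are a fixed metric and a fixed node for which its success probability is below $2/3$. This is a contradiction. □

### 3.6 Combining the bounds

*Proof of Theorem 1.* Part 1 is Lemma 4 with a small enough $\epsilon$.

For part 2, let $\ell=\lfloor\alpha/2\rfloor+1$, so that $\alpha<2\ell\le\alpha+2$. The assumption $\alpha<\alpha^*$ gives $\ell\le\min\{d+1,2k-1\}$. For large $M$, apply Theorem 8 with $q=\lfloor M^{1/(4\ell^2)}\rfloor$. A light device with no private data makes only polylogarithmically many evaluations. Hence the central machine makes $\Omega(Mq)=\Omega(M^{1+1/(\alpha+2)^2})$.

For part 3, let $t=\lceil\alpha/4\rceil-1\ge1$, and choose $\epsilon$ with $4t(1+\epsilon)\le\alpha$. Apply the first part of Theorem 7 with $a=\lfloor t/2\rfloor$ and $b=\lceil t/2\rceil$. Then
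$$ab+a+b\ge\frac{t^2+4t-1}{4}\ge\frac{(t+1)^2}{4}\ge\frac{\alpha^2}{64}.$$
For the time bound, apply the second part with $a=t-1$, and note that $t\ge\alpha/8$. □

*Proof of Theorem 2.* Lemma 4 gives ratio $O(\min\{k,d\})$. Let $h=\lceil\sqrt{\log M/\log\log M}\,\rceil$. Since $M^{1/h^2}\le\log M$, Theorem 7 with $a=b=h$ gives ratio $O(h)$ with $\tilde O(M)$ evaluations.

For the lower bound, choose a constant $c$ such that $k,d\le\log^cM$, the machine makes at most $M\log^cM$ evaluations, and a device with no private data makes at most $\log^cM$. Set
$$q=\lceil\log^{c+2}M\rceil,\qquad\ell=\min\left\{d+1,\ 2k-1,\ \left\lfloor\sqrt{\frac{\log M}{4\log q}}\right\rfloor\right\}.$$
For large $M$, the conditions of Theorem 8 on these parameters hold. Since $\ell^3\le\log^{3/2}M$, we also have $q/(96\ell^3)>\log^cM$. Both budgets are thus below the bounds of Theorem 8, so the ratio is at least $2\ell$. □

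The lower bound survives two changes to the problem, at the loss of a factor 2 in the ratio.

**Corollary 12.** *Theorem 8 holds with $\alpha<\ell$ in place of $\alpha<2\ell$ in each of the following settings.*

1. *The centers, both in the output and in the optimum, must be visible items.*
2. *The cost is $\big(\sum_{x\in W_u}\operatorname{dist}(x,C)^\rho\big)^{1/\rho}$, as in [9], with $\rho\ge1+\ell\log_2q$.*

*Proof.* In both settings the cost of $C$ is at least $\operatorname{dist}_1(p_\ell,C)$. So it suffices to show that the optimum under $\operatorname{dist}_1$ is at most 2. In the first setting, take one item from each group $K_i$, which has diameter at most 2. In the second, $|W|\le2q^\ell$, so the centers $z_i$ have cost at most $(2q^\ell)^{1/\rho}\le2$. □

Our algorithms output only visible items. So in the first setting Theorem 2 remains true, and so does the exponent $1+\Theta(1/\alpha^2)$ for $4<\alpha<\alpha^*/2$. We do not claim the exact threshold there. The corollary says nothing about $k$-median or $k$-means.

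## 4 RELATED WORK

**Public-private models.** Chierichetti et al. [6] introduced public-private graphs, and Epasto et al. [9] introduced the on-device model and its clustering problem. The near-linear algorithms of [9] are in the tradition of Cohen's neighborhood sketches [8], and their clustering algorithm uses mapping core-sets [3]. Their hardness results concern message length. We are not aware of an earlier superlinear lower bound on preprocessing for this problem with fixed $k$.

**Composing k-center solutions.** Ratio 2 for a single instance is classical [11, 12]. Malkomes et al. [14] obtain ratio 4 with two levels of greedy clustering, and McClintock and Wirth [15] show that each further round adds at most 2. Chiplunkar et al. [7] prove a lower bound of 4 for a class of distributed algorithms in which processors forward subsets of their points. Theorem 8 instead allows the central machine to compare any two items at any time.

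**Distance evaluations.** Bateni et al. [4] prove that a single instance needs $\Omega(k)$ evaluations per point. Polynomial trade-offs are known when the metric can be chosen in response to the algorithm. Chang [5] shows that, for constant $h\ge2$, deterministic 1-median on $n$ points needs $\Omega(n^{1+1/(h-1)})$ evaluations for a constant ratio below $2h$. Related bounds for dynamic $k$-center against metric-adaptive adversaries appear in [4]. In both cases, randomization removes the polynomial overhead once the metric is fixed in advance [4, 13]. Our lower bound holds for randomized algorithms and a fixed metric.

**Techniques.** Chang's proof [5] arranges points in layers, deletes edges that skip a layer, and plants a center at half the usual distance. Our stretched metric has this shape inside one neighborhood. What we add is a way to hide it among many overlapping neighborhoods, using a graph of high girth [10].

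On the algorithmic side, hitting large sets and storing small ones explicitly goes back to Aingworth et al. [1], and nested pools of representatives are used by Thorup and Zwick [16]. The rule for adding edges to $H$ is that of the greedy spanner of Althöfer et al. [2]. Used alone, either of our stages gives an exponent of order $1/\alpha$. The quadratic exponent comes from building the spanner on the pool left by the first stage.

## 5 CONCLUSIONS

For $k$-center in black-box metrics, with fixed $k$ and $d$ and light devices, round-by-round merging attains the best possible threshold for near-linear preprocessing. For ratios between 4 and that threshold, the central machine needs $M^{1+\Theta(1/\alpha^2)}$ distance evaluations.

Two gaps remain. The constants in the exponent differ by a factor of about 64 for large $\alpha$. The optimal running time in the same range is only known to lie between $M^{1+\Omega(1/\alpha^2)}$ and $M^{1+O(1/\alpha)}$. By Theorem 7, a time lower bound matching the latter cannot come from counting evaluations.
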